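# Max-Throughput Filter Ordering with Series-Parallel Precedence Constraints in O(n log n) Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The max-throughput problem asks how to route tuples through $n$ parallel operators, each with a selectivity and a rate limit, so that as many tuples as possible are handled per unit time. Condon, Deshpande, Hellerstein and Wu solved it in $O(n^2)$ time when every order of the operators is allowed. Deshpande and Hellerstein solved it in $O(n^3)$ time under tree-structured precedence constraints. We treat all series-parallel constraints, given by a decomposition tree, and arbitrary positive selectivities. With unit-cost arithmetic, we compute (1) in $O(n\log n)$ time, the maximum throughput and a structure of size $O(n)$ that draws routes from an optimal routing, and (2) in $O(n^2)$ time, an explicit optimal routing with at most $n$ routes. Both bounds are tight even without precedence constraints: the first in the algebraic computation tree model, and the second because of the size of the output.

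## 1 Introduction

A conjunctive query can be evaluated by giving each of its filters to a separate operator and passing every tuple from operator to operator. Operator $O_i$ accepts at most $r_i$ tuples per unit time in expectation, and passes on $p_i$ tuples for each one it receives. The selectivities $p_i$ are assumed independent, so they multiply along a route. Different tuples may take different routes. The *max-throughput problem* asks for the mixture of routes that admits the greatest input rate.

Condon, Deshpande, Hellerstein and Wu [6] proved that, when $0<p_i<1$ and all routes are allowed, an optimal routing with at most $n$ routes can be found in $O(n^2)$ time. They remarked that a succinct description of it can be found in $O(n\log n)$ time.

Queries with joins or calls to web services often violate both assumptions. One operator may need an attribute supplied by another, which creates a precedence constraint, and a join may have selectivity above 1. For tree-structured constraints, the best bound we know of is the $O(n^3)$ bound of Deshpande and Hellerstein [8]. For series-parallel constraints, the only earlier exact polynomial-time method we know of uses the ellipsoid algorithm.

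We show that neither extension raises the asymptotic cost of the problem. Running times count arithmetic operations and comparisons on reals at unit cost, and series-parallel constraints are given by a decomposition tree.

- **An $O(n\log n)$ algorithm.** For series-parallel constraints and arbitrary positive selectivities, we compute the maximum throughput and an optimal routing deterministically in $O(n\log n)$ time. Selectivities below, equal to and above 1 may occur together. The routing may use exponentially many routes, but it is stored in $O(n)$ space, and a tuple's route is drawn in $O(n)$ time using uniform random reals.

- **A sparse routing.** For the same instances, we list an optimal routing with at most $n$ routes in $O(n^2)$ time. This contains the main theorem of [6] as a special case, and improves the bound of [8] for trees by a factor of $n$.

- **The complexity of the original problem.** Without precedence constraints, and even with all selectivities equal to $1/2$, algebraic computation trees need depth $\Omega(n\log n)$ to compute the maximum throughput. On the other hand, if there are no constraints, all selectivities are below 1, and the rate limits are already sorted, then our compact routing can be built in $O(n)$ time. In [6], linear time on sorted input was obtained for the value alone.

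Section 2 reviews earlier work and the ideas we borrow. Section 3 defines the problem, and Section 3.1 presents and analyzes the main algorithm. Section 3.2 makes the routing sparse, Section 3.3 treats sorted input, and Section 3.4 proves the lower bounds. We do not consider the adversarial problem that is also studied in [6].

## 2 Related work

Kodialam [13] introduced the max-throughput problem and solved it in $O(n^3\log n)$ time using polymatroids. After the algorithms of [6], Hellerstein, Özkan and Sellie [11] treated conservative $k$-of-$n$ testing. For $k=1$ their result gives a routing of size $O(n)$ in $O(n\log n)$ time. Hellerstein and Lidbetter [10] placed the problem in a family of games on polymatroids. These algorithms do not handle precedence constraints.

The closest work is that of Deshpande and Hellerstein [8]. Besides their sparse $O(n^3)$ algorithm for trees, they give algorithms for versions with selectivities of 1 or more. They also show that maximizing throughput is polynomially equivalent to minimizing the cost of a single pipeline. It follows that the problem is NP-hard for arbitrary constraints. It also follows, using the min-cost algorithm of Monma and Sidney [15], that the series-parallel case can be solved by the ellipsoid method. Our contribution for this case is therefore a combinatorial algorithm with optimal running time.

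Several ingredients have earlier sources. Maintaining lists of composite jobs along a series-parallel decomposition goes back to Lawler [14], Abdel-Wahab and Kameda [1], and Monma and Sidney [15]. Queyranne and Wang [16] described the analogous polyhedron for additive completion times. Hoeksma, Manthey and Uetz [12] decomposed points of the unconstrained scheduling polytope in $O(n^2)$ time. Our blocks generalize the mega-operators of [6]. Running a flow backwards to handle selectivities above 1 is a familiar symmetry; compare [8].

The main routing difficulty is to interleave two chains at random, in linear time, so that every member receives a prescribed load. For this we adapt the Chacon–Walsh construction [5] for the Skorokhod embedding problem, with its steps taken in the order associated with Azéma and Yor [2]. See Cox [7] for general starting distributions. Our sparse version uses the usual constructive proof of Carathéodory's theorem [9], together with a weighted form of the interval overlay in [6, Section 3.5].

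Apart from standard operations on balanced trees, the only results used without proof are the merging algorithm of Brown and Tarjan [4] and the lower bound of Ben-Or [3].

## 3 The max-throughput problem with precedence constraints

An instance consists of selectivities $p_i>0$, rate limits $r_i>0$, and a series-parallel order $\prec$ on $\{1,\dots,n\}$. Such an order is built from single elements by two operations on disjoint ordered sets $M_1,M_2$. *Parallel composition* adds no relations. *Series composition* puts all of $M_1$ before all of $M_2$. The input includes the binary tree of compositions. Forests of rooted trees are series-parallel, and a traversal gives their decomposition in linear time.

For a set or sequence $X$ of operators, $p(X)$ is the product of their selectivities, with $p(\emptyset)=1$. A *route* of $X$ is a permutation of $X$ consistent with $\prec$. A *partial route* is a prefix of a route, possibly empty or complete. If $\sigma$ is a partial route of $X$ and $Y\subseteq X$, then the subsequence $\sigma|Y$ is a partial route of $Y$. Let $g(\sigma,i)$ be the product of the selectivities preceding $i$ in $\sigma$.

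**Max-throughput LP:** With one variable $f_\pi\ge0$ for each route $\pi$ of $\{1,\dots,n\}$, maximize
$$F=\sum_\pi f_\pi\qquad\text{subject to}\qquad \sum_\pi f_\pi\, g(\pi,i)\le r_i\quad\text{for all } i.$$

We write $F^*$ for the optimum, and call the left side of the $i$th constraint the *load* on $O_i$.

### 3.1 Algorithm to calculate an optimal routing

#### 3.1.1 Introduction to the algorithm

The algorithm groups operators into blocks, each of which then acts as one operator. A *block* is a nonempty set $X$ with a *rate* $R(X)>0$ and a distribution on routes $\sigma$ of $X$ such that
$$R(X)\,\mathbf E[g(\sigma,i)]\le r_i\qquad\text{for all }i\in X.$$
Its *exit rate* is $\mathrm{out}(X)=R(X)p(X)$. A block is *falling*, *level* or *rising* according as $p(X)<1$, $p(X)=1$ or $p(X)>1$. A single operator is a block of rate $r_i$.

Blocks can be nested. Take disjoint blocks $X_1,\dots,X_m$ and a random ordering $\tau$ of them that is always consistent with $\prec$. Define $g(\tau,X_s)$ as for operators, and suppose $R\cdot\mathbf E[g(\tau,X_s)]\le R(X_s)$ for all $s$. Then the union is a block of rate $R$: draw $\tau$, and independently draw a route inside each $X_s$.

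We use nesting in two ways. To *glue* a list $X_1,\dots,X_m$ is to use that one ordering, with rate
$$\min_s \frac{R(X_s)}{w_s},\qquad w_s=p(X_1)\cdots p(X_{s-1}).\tag{1}$$
Gluing is associative. To *merge* a set $C$ of falling blocks is to mix orderings so that each $X\in C$ receives exactly $R(X)$. When this is possible, counting the eliminated flow shows that the rate must be
$$R(C)=\frac{\sum_{X\in C}R(X)(1-p(X))}{1-p(C)}.\tag{2}$$
We associate with $C$ the interval $I(C)=[R(C)p(C),\,R(C)]$. The algorithm merges when intervals intersect.

For each node of the decomposition tree, the algorithm computes a *profile* of the operators below it. This is a list $(D,N,E)$ of blocks that partitions those operators, is consistent with $\prec$, and has the following form:

- $D$ is a list of falling blocks, with $\mathrm{out}(X)>R(X')$ whenever $X'$ follows $X$ in $D$;
- $N$ consists of at most one level block;
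- $E$ is a list of rising blocks, with $\mathrm{out}(X)<R(X')$ whenever $X'$ follows $X$ in $E$.

Any of the three parts may be empty.

Rising blocks are handled by *reversal*. Reverse $\prec$, and replace $p_i$ by $1/p_i$ and $r_i$ by $p_ir_i$. If $\sigma$ is a route of $X$, then in the reversed instance
$$g^{\rm rev}(\sigma^{\rm rev},i)=g(\sigma,i)\,p_i/p(X).\tag{3}$$
Hence blocks become blocks, with rate and exit rate exchanged. Falling and rising are exchanged as well, and a profile read backwards is a profile.

#### 3.1.2 Example

Take four operators with $1\prec2$ and $3\prec4$, selectivities $(\frac12,\frac12,2,\frac14)$, and rate limits $(10,4,9,14)$. Operators $O_1$ and $O_2$ have intervals $[5,10]$ and $[2,4]$, and they form a profile as they stand. The rising operator $O_3$ is glued to $O_4$. This gives a falling block $G$ of rate $\min\{9,14/2\}=7$, with interval $[\frac72,7]$.

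In the parallel composition, $I(G)$ meets $[5,10]$. By (2), $O_1$ and $G$ together have interval $[\frac{17}6,\frac{34}3]$. This meets $[2,4]$, so all three blocks are merged, at rate 12.

Sending 4 units along each of $(1,2,3,4)$, $(1,3,4,2)$ and $(3,4,1,2)$ attains this rate, with loads $(10,4,7,14)$. Each of the six routes satisfies $g(\pi,1)+g(\pi,2)+\frac12g(\pi,4)\ge\frac74$. Thus $\frac74F\le10+4+7$ for every feasible routing, and $F^*=12$.

#### 3.1.3 Algorithm description

**Algorithm 1.** Process the decomposition tree from the leaves upward. The profile of a leaf is its single operator. At an internal node, let the children $M_1,M_2$ have profiles $(D_1,N_1,E_1)$ and $(D_2,N_2,E_2)$.

*Parallel step.*

1. Make each block of $D_1$ and $D_2$ a *cluster*. While two clusters $C,C'$ have $I(C)\cap I(C')\ne\emptyset$, replace them by $C\cup C'$.
2. Merge each final cluster that has several members into one block, using Lemma 3.2 below. Let $D$ list the blocks of all final clusters by decreasing rate.
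3. Obtain $E$ from $E_1,E_2$ by applying steps 1 and 2 to the reversed instance.
4. Glue the blocks of $N_1,N_2$, if there are any, to form $N$. Return $(D,N,E)$.

*Series step.* Let $\eta=p(E_1)p(D_2)$.

- If $\eta=1$, glue the list $(N_1,E_1,D_2,N_2)$ into a level block $G$ and return $(D_1,G,E_2)$. Omit $G$ if the list is empty.
- If $\eta<1$, write $D_2=(Y_1,\dots,Y_m)$ and proceed as follows.
  - (a) Let $j\ge1$ be least with $p(E_1)p(Y_1)\cdots p(Y_j)<1$. Glue $(N_1,E_1,Y_1,\dots,Y_j)$ into a falling block $G$.
  - (b) If $D_1$ has a last block $Y_0$ and $\mathrm{out}(Y_0)\le R(G)$, remove $Y_0$ from $D_1$ and glue it to the front of $G$.
  - (c) While $j<m$ and $\mathrm{out}(G)\le R(Y_{j+1})$, glue $Y_{j+1}$ to the back of $G$ and increase $j$ by 1.
  - (d) Return the profile with falling part $(D_1,G,Y_{j+1},\dots,Y_m)$, followed by $N_2$ and $E_2$.
- If $\eta>1$, apply the preceding case to the reversed instance, in which $\eta$ becomes $1/\eta$.

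*Output.* Glue the profile of the root into one block, and return that block.

#### 3.1.4 Correctness

We first show that the merges can be carried out, then that the output is optimal, and finally we bound the running time.

**Lemma 3.1** *Every cluster $C$ formed in a parallel step satisfies $I(X)\subseteq I(C)$ for all $X\in C$, and*
$$\sum_{X\in U}R(X)(1-p(X))\le R(C)(1-p(U))\qquad\text{for all }U\subseteq C.\tag{4}$$

**Proof.** We prove the containment by induction, along with the following claim. If $\prec$ is ignored, then $R(C)$ units can be divided among orderings of $C$ so that each $X\in C$ receives exactly $R(X)$.

Both statements are trivial for one block. Suppose clusters with rates $R,R'$ and selectivities $p,p'$ are united. Their intervals intersect, so
$$f=\frac{R-p'R'}{1-pp'}\ge0,\qquad f'=\frac{R'-pR}{1-pp'}\ge0.$$
Send $f$ units through the first cluster and then the second, and $f'$ units in the opposite order. The clusters receive $f+p'f'=R$ and $f'+pf=R'$, and $f+f'$ is the rate (2) of the union. This proves the claim. Moreover, $p'(f+f')\le R\le f+f'$, so the new interval contains $[pR,R]$. By symmetry it contains $[p'R',R']$.

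All the blocks are falling, so every ordering $\tau$ of $C$ satisfies
$$\sum_{X\in U}g(\tau,X)(1-p(X))\le\sum_{X\in U}g(\tau|U,X)(1-p(X))=1-p(U).$$
Summing over the flow in the claim gives (4). □

The routing in this proof may violate $\prec$. We need one that keeps the blocks from $D_1$ in order, and likewise those from $D_2$.

Consider two chains $A_1,\dots,A_k$ and $B_1,\dots,B_l$ of falling blocks, with target loads $a_i,b_j$ and an inflow $F\ge0$. Put
$$P_i=p(A_1)\cdots p(A_i),\quad Q_j=p(B_1)\cdots p(B_j),\quad \alpha_i=\frac{a_i}{P_{i-1}},\quad\beta_j=\frac{b_j}{Q_{j-1}}.$$
For $0\le i\le k$ and $0\le j\le l$, define the slack
$$S(i,j)=F(1-P_iQ_j)-\sum_{h\le i}a_h(1-p(A_h))-\sum_{h\le j}b_h(1-p(B_h)).$$
Call this two-chain problem *balanced* if both sequences $\alpha,\beta$ are nonincreasing, all $S(i,j)\ge0$, and $S(k,l)=0$. A *realization* divides $F$ units among interleavings of the two chains so that all target loads are met exactly.

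Directly from the definition,
$$\begin{aligned}S(i,j)-S(i-1,j)&=(P_{i-1}-P_i)(FQ_j-\alpha_i),\\ S(i,j)-S(i,j-1)&=(Q_{j-1}-Q_j)(FP_i-\beta_j).\end{aligned}\tag{5}$$
In a balanced problem, $S$ attains its minimum at both $(0,0)$ and $(k,l)$. Applying (5) at these two corners and using monotonicity gives
$$FQ_l\le\alpha_i\le F,\qquad FP_k\le\beta_j\le F\qquad\text{for all }i,j.\tag{6}$$

**Lemma 3.2** *A balanced problem with $k,l\ge1$ and $F>0$ has a realization described by $O(k+l)$ numbers. The description can be computed, and an interleaving drawn from it, in $O(k+l)$ time.*

**Proof.** Scale so that $F=1$. Put $\alpha_0=1$ and $\delta_j=Q_{j-1}-Q_j$, and write $x_+=\max\{x,0\}$. Define
$$H(\gamma)=\sum_{j=1}^l\delta_j(\beta_j-\gamma)_+,\qquad L_i(\gamma)=\sum_{h=1}^i(\alpha_{h-1}-\alpha_h)(P_{h-1}-\gamma).$$
Summation by parts gives $L_i(P_i)=\sum_{h\le i}(1-\alpha_h)(P_{h-1}-P_h)=S(i,0)$. Since $\beta$ is nonincreasing, (5) then gives
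$$L_i(P_i)-H(P_i)=\min_jS(i,j)\ge0,\tag{7}$$
and this minimum is 0 when $i=k$.

*Thresholds.* Let $\gamma_0=1$, so that $L_0(\gamma_0)=H(\gamma_0)=0$. For $i=1,\dots,k$, let $\gamma_i$ be the largest solution of
$$L_i(\gamma)=H(\gamma),\qquad P_k\le\gamma\le\min\{\gamma_{i-1},P_i\}.\tag{8}$$
To see that a solution exists, note that $L_h(\gamma)\ge L_{h-1}(\gamma)$ for $\gamma\le P_{h-1}$. At the left endpoint, this gives $L_i(P_k)\le L_k(P_k)=H(P_k)$. At the right endpoint we have $L_i\ge H$: if the endpoint is $P_i$, use (7), and otherwise use $L_i(\gamma_{i-1})\ge L_{i-1}(\gamma_{i-1})=H(\gamma_{i-1})$. Continuity now gives a solution. Observe that $\gamma_k=P_k$ and $\gamma_i<P_{i-1}$.

Each $L_i$ is affine and is obtained from $L_{i-1}$ in constant time. The function $H$ is piecewise linear, with sorted breakpoints $\beta_j$. Since the $\gamma_i$ are nonincreasing, one downward sweep over the pieces of $H$ finds all of them in $O(k+l)$ time.

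*Routing.* There are $k$ stages. In stage $i$:

1. Draw $U_i$ uniformly from $(\gamma_i,P_{i-1})$, independently of earlier draws.
2. Visit, in order, all unvisited $B_j$ with $\min\{\beta_j,\gamma_{i-1}\}>U_i$.
3. Visit $A_i$.

After stage $k$, visit the remaining $B_j$ in order. The blocks chosen in step 2 are an initial segment of the unvisited $B_j$. So the result is an interleaving, and it is produced in $O(k+l)$ time.

*Load on $B_j$.* Let $Z_{ij}=P_{h-1}$ if $B_j$ is visited in a stage $h\le i$, and let $Z_{ij}=\min\{\beta_j,\gamma_i\}$ otherwise. Then $Z_{0j}=\beta_j$.

Suppose $B_j$ is unvisited before stage $i$, and let $z=Z_{i-1,j}\le P_{i-1}$. If $z\le\gamma_i$, then $Z_{ij}=z$. Otherwise $Z_{ij}$ equals $P_{i-1}$ with probability $(z-\gamma_i)/(P_{i-1}-\gamma_i)$, and equals $\gamma_i$ with the remaining probability. In both cases its conditional mean is $z$. Hence $\mathbf E[Z_{ij}]=\beta_j$ for every $i$.

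Since $\gamma_k=P_k\le\beta_j$, the variable $Z_{kj}$ is the product of the selectivities of the $A$-blocks preceding $B_j$. The load on $B_j$ is therefore $Q_{j-1}\beta_j=b_j$.

*Load on $A_i$.* Let $\theta_{hj}$ be the probability that $B_j$ is visited in stage $h$. Then
$$(\beta_j-\gamma_i)_+=\sum_{h\le i}\theta_{hj}(P_{h-1}-\gamma_i).$$
Indeed, if $\beta_j\le\gamma_i$, then $B_j$ is never visited in the first $i$ stages and both sides vanish. Otherwise both sides equal $\mathbf E[Z_{ij}]-\gamma_i$.

Put $m_h=\sum_j\delta_j\theta_{hj}$. Multiplying by $\delta_j$, summing over $j$, and using (8), we obtain
$$\sum_{h\le i}\bigl(m_h-(\alpha_{h-1}-\alpha_h)\bigr)(P_{h-1}-\gamma_i)=0\qquad(i=1,\dots,k).$$
This triangular system has a positive diagonal, so $m_h=\alpha_{h-1}-\alpha_h$ for all $h$.

The $B$-blocks preceding $A_i$ form a prefix of their chain, so the product of their selectivities is 1 minus the sum of their $\delta_j$. Its mean is $1-\sum_{h\le i}m_h=\alpha_i$. The load on $A_i$ is therefore $P_{i-1}\alpha_i=a_i$. □

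**Lemma 3.3** *Each parallel or series step returns a profile.*

**Proof.** Consider a final cluster $C$ with several members. The intervals within $D_1$ are disjoint, as are those within $D_2$, so $C$ has members from both lists. Take these as the two chains, with their rates as target loads and with $F=R(C)$. The inequalities defining a profile make $\alpha$ and $\beta$ nonincreasing. By (4) and (2), the problem is balanced. Thus Lemma 3.2 merges $C$ into a block of rate $R(C)$. Every interleaving respects $\prec$, because there are no constraints between $M_1$ and $M_2$.

The final clusters have disjoint intervals, and each contains the intervals of its members. Listing them in decreasing order therefore respects the orders of $D_1$ and $D_2$, and gives the inequalities required of $D$. The statement for $E$ follows by reversal. The whole list $(D,N,E)$ is consistent with both input profiles.

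A series step only glues consecutive blocks of the concatenated profiles, so it respects $\prec$. The case $\eta=1$ is then immediate. Suppose $\eta<1$. If (b) glues $Y_0$, the rate of $G$ becomes $R(Y_0)$, which is below the exit rate of any preceding block. If (b) does not glue, then either $D_1$ is empty or $\mathrm{out}(Y_0)>R(G)$. Step (c) leaves $R(G)$ unchanged, and its stopping condition gives the inequality between $G$ and its successor. The case $\eta>1$ follows by reversal. □

The output is thus a feasible routing. To prove it optimal, we attach dual weights to the blocks. For weights $y_i\ge0$ and a partial route $\sigma$, let
$$c_y(\sigma)=\sum_{i\in\sigma}y_i\,g(\sigma,i).$$
A block $X$ is *certified* if there are weights $y=y^X\ge0$ on $X$ with $\sum_{i\in X}y_ir_i\le R(X)$ such that the following hold.

- **(C1)** $p(\sigma)\ge\min\{1,p(X)\}$ for every partial route $\sigma$ of $X$.
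- **(C2)** $c_y(\pi)\ge1$ for every route $\pi$ of $X$.
- **(C3)** For every route $\pi$ of $X$ and every prefix $\sigma$ of $\pi$,
$$\begin{aligned}(1-p(X))\,c_y(\sigma)&\ge1-p(\sigma)&&\text{if $X$ is falling,}\\ (p(X)-1)\,(c_y(\pi)-c_y(\sigma))&\ge p(X)-p(\sigma)&&\text{if $X$ is rising.}\end{aligned}$$

These conditions concern all routes of $X$, including those the algorithm never uses. A single operator is certified by the weight 1. By (3), being certified is preserved under reversal, with new weights $y_i\,p(X)/p_i$.

In a list $X_1,\dots,X_m$ consistent with $\prec$, call $K=X_t$ a *bottleneck* if it attains the minimum in (1). Call it *protected* if, in every route of the union and for every $i\in K$, the operators outside $K$ that precede $i$ have selectivity product at least $w_t$.

**Lemma 3.4** *Let $G$ be obtained by gluing a list of certified blocks.*

*(i) If $K=X_t$ is a protected bottleneck, then $y=y^K/w_t$, extended by zero, satisfies $\sum_i y_ir_i\le R(G)$. It also satisfies $c_y(\sigma)\ge c_{y^K}(\sigma|K)$ for every partial route $\sigma$ of $G$. In particular, (C2) holds for $G$.*

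*(ii) Suppose the list is a profile. Then its last falling block, its level block and its first rising block, whichever exist, are protected, and one of them is a bottleneck.*

**Proof.** For (i), we have $R(G)=R(K)/w_t$, and protection gives $g(\sigma,i)\ge w_t\,g(\sigma|K,i)$ for each $i\in K$ occurring in $\sigma$.

For (ii), the ratios $R(X_s)/w_s$ decrease along $D$ and increase along $E$. So one of the named blocks is a bottleneck. For each named block $K=X_t$ we have $w_t=\prod_{X\ne K}\min\{1,p(X)\}$. Applying (C1) to the other blocks shows that $K$ is protected. □

For merged blocks there is a complication. A falling block may contain rising operators, so the flow along a route need not decrease. The next proof deals with this by passing to running minima.

**Lemma 3.5** *A block $G$ obtained by merging a set $C$ of certified falling blocks is certified.*

**Proof.** Multiplying (C1) over the members of $C$ gives (C1) for $G$. For $i\in X\in C$, set
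$$y_i=y_i^X\,\frac{1-p(X)}{1-p(G)}.$$
By (2), $\sum_i y_ir_i\le R(G)$. For a falling block (C3) implies (C2), so it remains to prove (C3).

Let $\sigma$ be a partial route of $G$ of length $T$, and let $\sigma_t$ be its prefix of length $t$. For $X\in C$, define
$$\mu_X(t)=\min_{0\le s\le t}p(\sigma_s|X),\qquad \kappa_X(t)=(1-p(X))\,c_{y^X}(\sigma_t|X),\qquad\omega_X(t)=\prod_{Y\in C\setminus\{X\}}\mu_Y(t-1).$$
The function $\kappa_X$ is nondecreasing, so (C3) for $X$ gives $\kappa_X(t)\ge1-\mu_X(t)$, with equality at $t=0$. The function $\omega_X$ is positive and nonincreasing. If the $t$th operator $i$ of $\sigma$ lies in $X$, then $g(\sigma,i)\ge\omega_X(t)\,g(\sigma|X,i)$. Therefore
$$\begin{aligned}(1-p(G))\,c_y(\sigma)&\ge\sum_X\sum_{t=1}^T\omega_X(t)\bigl(\kappa_X(t)-\kappa_X(t-1)\bigr)\\&\ge\sum_X\sum_{t=1}^T\omega_X(t)\bigl(\mu_X(t-1)-\mu_X(t)\bigr)\\&=1-\prod_X\mu_X(T)\ \ge\ 1-p(\sigma).\end{aligned}$$
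The second inequality is summation by parts, applied to the nonnegative sequence $\kappa_X-1+\mu_X$. The equality is a telescoping sum, because at most one $\mu_X$ changes at each step. □

**Lemma 3.6** *Every block of every profile computed by Algorithm 1 is certified.*

**Proof.** We use induction on the decomposition tree. In a parallel step, Lemma 3.5 and reversal cover the merged blocks. If two level blocks are glued, (C1) follows by multiplication. The one with the smaller rate is a protected bottleneck, so Lemma 3.4(i) supplies the weights.

In a series step we may assume $\eta\le1$, by reversal. The new block $G$ is glued from a suffix $\Lambda_1$ of the first profile and a prefix $\Lambda_2$ of the second. Each of these lists is itself a profile. The list $\Lambda_1$ has no falling block except possibly $Y_0$, and $\Lambda_2$ has no rising block.

*(C1).* Let $\sigma$ be a partial route of $G$. If $\sigma$ meets $M_2$, it contains all of $G\cap M_1$, and (C1) for the blocks of $\Lambda_2$ gives $p(\sigma)\ge p(G)$. If $\sigma\subseteq M_1$, then
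$$p(\sigma)\ge1\ \text{ if (b) glued no block},\qquad p(\sigma)\ge p(\sigma|Y_0)\ge p(Y_0)\ge p(G)\ \text{ otherwise}.\tag{9}$$

*(C2).* All of $M_1$ precedes all of $M_2$. Hence a block protected in $\Lambda_1$ or in $\Lambda_2$ is protected in their concatenation. By Lemma 3.4(ii), the concatenation has a protected bottleneck $K$, and Lemma 3.4(i) supplies the weights. This completes the case $\eta=1$.

*(C3).* Let $\eta<1$. We choose $K$ as follows. If (b) glued $Y_0$, take $K=Y_0$. Otherwise take a protected bottleneck, found as above, of the list glued in (a). It either lies in $M_1$ or is the last block $Y_j$ of that list. If it is $Y_j$, then $\mathrm{out}(G)=\mathrm{out}(Y_j)$ after (a), so (c) glues nothing. Since (c) never changes the rate, $K$ is in every case a protected bottleneck of the final list.

Let $c=c_{y^K}(\sigma|K)$. By Lemma 3.4(i), it suffices to show
$$1-p(\sigma)\le(1-p(G))\,c.$$
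If $c\ge1$, this follows from (C1). Assume $c<1$. Then (C2) for $K$ shows that $\sigma$ does not contain all of $K$. In particular, if $K\subseteq M_1$ then $\sigma\subseteq M_1$. Three cases remain.

- If $K=Y_0$, then (9) and (C3) for $Y_0$ give $1-p(\sigma)\le(1-p(Y_0))c\le(1-p(G))c$.
- If (b) glued no block and $\sigma\subseteq M_1$, then $1-p(\sigma)\le0$ by (9).
- Otherwise $K=Y_j$ and $\sigma$ meets $M_2$. Put $w=p(E_1)p(Y_1)\cdots p(Y_{j-1})$, so that $w\ge1$ by the choice of $j$. Condition (C1) gives $p(\sigma)\ge w\,p(\sigma|K)$. Using (C3) for $K$, and then $1-w\le(1-w)c$, we get
$$1-p(\sigma)\le1-w+w(1-p(K))c\le(1-wp(K))c=(1-p(G))c.\qquad\square$$

**Lemma 3.7** *Algorithm 1 can be implemented in $O(n\log n)$ time. Its output has size $O(n)$, and a route can be drawn from it in $O(n)$ time.*

**Proof.** The output is the tree of nested blocks. It has $n$ leaves, and we discard gluings of a single block. If the internal nodes have $m_v\ge2$ children, then
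$$\sum_v(m_v-1)=n-1,\qquad\sum_vm_v\le2(n-1).\tag{10}$$
By Lemma 3.2, node $v$ needs $O(m_v)$ space and $O(m_v)$ time to draw an ordering of its children. This proves the last two assertions. It also shows that the whole run performs at most $n-1$ cluster unions and binary gluings.

Store each list $D$ and $E$ in an AVL tree ordered by rate, with pointers between neighbors. Reversal is implemented by mirroring the operations, without rewriting the lists. Also store $p(D)$ and $p(E)$. These multiply in a parallel step, and they become $p(D_1)\eta$ and $p(E_2)$ in a series step with $\eta\le1$.

A series step costs $O(\log n)$ for concatenation, plus $O(\log n)$ per binary gluing. The total is $O(n\log n)$.

In a parallel step, first combine the two sorted lists. Brown and Tarjan [4] do this for AVL trees of sizes $1\le s\le t$ in time $O(s(1+\log(t/s)))$, by inserting the smaller list into the larger. This cost is $O(\log\binom{s+t}{s})$, and hence $O(\log\binom{|M_1|+|M_2|}{|M_1|})$. The product of the latter binomial coefficients over the decomposition tree is $n!$. So the total cost is $O(n\log n)$.

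If intervals are sorted by upper endpoint and two of them intersect, then two adjacent ones intersect. It is therefore enough to keep a work list of newly adjacent pairs, which initially has $O(s)$ entries. A union deletes two clusters, inserts one, and creates $O(1)$ new pairs, at cost $O(\log n)$. Finally, a cluster with $m\ge2$ members is sorted into its two chains and merged in $O(m\log m)$ time. By (10), all of this takes $O(n\log n)$ time. □

**Theorem 3.1** *Given positive selectivities, positive rate limits, and a series-parallel order with its decomposition tree, Algorithm 1 computes $F^*$ and an optimal routing in $O(n\log n)$ time. The routing is stored in $O(n)$ space, and a route can be drawn from it in $O(n)$ time.*

**Proof.** Let $G$ be the output. By Lemma 3.3 it is a block, so sending $R(G)$ units according to its distribution is feasible. By Lemmas 3.6 and 3.4, there are weights $y\ge0$ with $\sum_iy_ir_i\le R(G)$ and $c_y(\pi)\ge1$ for every route $\pi$. Every feasible solution therefore satisfies
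$$\sum_\pi f_\pi\le\sum_\pi f_\pi c_y(\pi)=\sum_iy_i\sum_\pi f_\pi g(\pi,i)\le\sum_iy_ir_i\le R(G).$$
Thus $R(G)=F^*$. Lemma 3.7 gives the time and space bounds. □

### 3.2 Reducing the number of routes

The independent choices made above can produce exponentially many routes. We first make each merge sparse, and then coordinate the choices across the tree of blocks.

**Lemma 3.8** *A balanced two-chain problem with $F>0$ and $m=k+l\ge1$ blocks has a realization with at most $m$ interleavings. It can be listed in $O(m^2)$ time.*

**Proof.** If one chain is empty, (6) shows that the unique ordering is a realization. Otherwise, send $t$ units along $A_1,\dots,A_k,B_1,\dots,B_l$. The residual problem has inflow $F-t$, sequences $\alpha_i-t$ and $\beta_j-tP_k$, and slacks
$$S_t(i,j)=S(i,j)-t\,d(i,j),\qquad d(i,j)=(P_i-P_k)(1-Q_j).$$
Choose $t$ to be the minimum of $S(i,j)/d(i,j)$ over $i<k$ and $j>0$. By (5) and (6), $S(0,l)\le F\,d(0,l)$, so $0\le t\le F$. The residual problem is balanced. If $t=F$, its target loads vanish by (6), and we are done.

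Otherwise let $(i,j)$ attain the minimum, so that $S_t(i,j)=0$. Split the residual problem into two nonempty parts. The first consists of $A_1,\dots,A_i$ and $B_1,\dots,B_j$, with inflow $F-t$. The second consists of the other blocks, with inflow $(F-t)P_iQ_j$. The slacks of both parts are values of $S_t$, and monotonicity is inherited, so both are balanced. Solve them recursively and concatenate their interleavings. Every interleaving of the first part has selectivity $P_iQ_j$, so the two solutions may be paired in any way that preserves their proportions.

To pair them sparsely, identify the original inflow with $[0,1)$. A call that receives $[0,\lambda)$ sets $\lambda'=\lambda(F-t)/F$. It assigns its own ordering to $[\lambda',\lambda)$ and passes $[0,\lambda')$ to both subcalls. At most $m-1$ calls have two nonempty chains, and each creates at most one breakpoint. Hence there are at most $m$ interleavings, and each can be read from the recursion tree in $O(m)$ time.

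It remains to find $t$ in $O(m)$ time. For $0\le t\le F$, put $z(i,t)=(F-t)P_i+tP_k$. By (5), the function $S_t(i,\cdot)$ is minimized at
$$J(i,t)=\bigl|\{j:\beta_j>z(i,t)\}\bigr|.$$
Start with $t=S(0,l)/d(0,l)$, and process $i=k-1,\dots,0$. While $S_t(i,J)<0$ for $J=J(i,t)$, lower $t$ to $S(i,J)/d(i,J)$ and recompute $J$. Here $J>0$, since $S_t(i,0)=S(i,0)\ge0$.

Lowering $t$ keeps the rows already processed nonnegative. So the final $t$ is the desired minimum, attained by the last pair used to set it. Lowering either $i$ or $t$ can only increase $z(i,t)$, so $J$ never increases. After each update of $t$, either $J$ decreases or the current row is finished. The search therefore takes $O(m)$ time. □

**Theorem 3.2** *Under the assumptions of Theorem 3.1, an optimal routing with at most $n$ routes can be listed explicitly in $O(n^2)$ time.*

**Proof.** Run Algorithm 1 and apply Lemma 3.8 to each merged block, using reversal for the rising ones. By (10), this takes $O(n^2)$ time. Each internal block $X$ with $m$ children now has at most $m$ orderings $\tau_s$ of its children, with probabilities $\lambda_s$, such that
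$$R(X)\sum_s\lambda_s\,g(\tau_s,Y)\le R(Y)\qquad\text{for every child }Y.\tag{11}$$

Working down from the root, we give each block a positive step function $\varphi_X$ on $[0,1)$ with $\int\varphi_X\le R(X)$. At the root, $\varphi_X$ is the constant $F^*$. Given $\varphi_X$, cut $[0,1)$ into consecutive intervals $J_s$ with
$$\int_{J_s}\varphi_X=\lambda_s\int_0^1\varphi_X.$$
For a child $Y$ and $u\in J_s$, set $\varphi_Y(u)=\varphi_X(u)\,g(\tau_s,Y)$. By (11), $\int\varphi_Y\le R(Y)$.

A point $u$ selects an ordering at every internal block, and so determines a route $\pi(u)$. At the leaf for $O_i$, the function equals $F^*g(\pi(u),i)$. By (10), there are at most $n-1$ cut points in all, so $\pi(u)$ is constant on each of at most $n$ intervals. Along the route of each such interval, send $F^*$ times its length. The total flow is $F^*$, and the load on $O_i$ is $\int\varphi_{\{i\}}\le r_i$.

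There are $O(n)$ functions, each with at most $n$ pieces and each computed in $O(n)$ time. Each route is read off in $O(n)$ time. The total is $O(n^2)$. □

### 3.3 Linear time for sorted instances without constraints

**Corollary 3.1** *Suppose there are no precedence constraints, $0<p_i<1$ for all $i$, and $0<r_1\le\dots\le r_n$. Then $F^*$ and an optimal routing, represented as in Theorem 3.1, can be computed in $O(n)$ time.*

**Proof.** Keep a stack of falling blocks with disjoint intervals, the highest on top. For $i=1,\dots,n$, start with $X=\{i\}$. While $I(X)$ meets the interval of the top block, pop that block and merge it with $X$. Then push $X$. Each merge takes constant time, using the two flows $f,f'$ from the proof of Lemma 3.1.

The interval of each stacked block contains the interval of an earlier operator. Its lower endpoint is therefore below $r_i\le R(X)$. So when the loop stops, $I(X)$ lies above all the intervals on the stack.

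The final stack, read from the top, is a profile, and its blocks are certified by Lemma 3.5. Gluing it gives an optimal routing, as in Theorem 3.1. There are at most $n-1$ merges. □

### 3.4 Lower bounds

Ben-Or [3] proved that an algebraic computation tree deciding membership in a subset of $\mathbb R^n$ with $N$ connected components has depth at least $c_1\log N-c_2n$, for absolute constants $c_1,c_2>0$.

**Theorem 3.3** *The following hold without precedence constraints.*

*(i) Every algebraic computation tree that takes the rate limits as input and decides whether $F^*\ge1$ has depth $\Omega(n\log n)$, even if all selectivities equal $1/2$.*

*(ii) For every $n$, some instance with selectivities in $(0,1)$ needs at least $n$ routes in every optimal routing. Listing them takes $\Omega(n^2)$ time.*

**Proof.** For (i), let $v=(1,\frac12,\dots,2^{1-n})$ and
$$W=\Bigl\{r\in\mathbb R_{>0}^n:\ F^*(r)\ge1,\ \ \sum_ir_i=\sum_iv_i,\ \ \sum_ir_i^2=\sum_iv_i^2\Bigr\}.$$
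The load vectors of single routes carrying unit flow are exactly the permutations of $v$. Thus $F^*(r)\ge1$ if and only if $r$ dominates a convex combination of these permutations.

If $r\in W$, the first equation forces $r$ to equal that combination. The second equation, together with strict convexity of the squared norm, forces $r$ to be a permutation of $v$. Conversely, every permutation of $v$ lies in $W$. So $W$ consists of $n!$ isolated points. A tree deciding whether $F^*\ge1$ decides membership in $W$ with $O(n)$ further operations, and Ben-Or's bound applies.

For (ii), let every rate limit be 1 and every selectivity be $p=1/(n+1)$. Send $(1-p)/(1-p^n)$ units along each of the $n$ cyclic shifts of one permutation, as in [6]. Every operator has load 1, so $F^*\ge n(1-p)>n-1$. No route can carry more than one unit, because its first operator receives all of its flow. An optimal routing therefore uses at least $n$ routes. □

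Theorem 3.3 leaves one question open. Under series-parallel constraints, we do not know whether a routing with at most $n$ routes can be described implicitly in $O(n\log n)$ time, as [6] remarks is possible without constraints.
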